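# On the Optimal Error of Data Release in Social Networks with ON-OFF Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately binary data can be released when the data form a Markov random field on a social graph and a given set of users requires $\epsilon$-dependent differential privacy. The OneHop algorithm of Naim, Ye and El Rouayheb charges each such user a worst-case influence. Once this charge exhausts the budget, it gives all $n$ users the budget $\epsilon/n$.**

**We give two algorithms and compare them with all private mechanisms, including centralized ones. For every strictly positive Markov random field, the first algorithm, given access to all the data, attains the optimal leading constant of the expected Hamming error as $\epsilon\to\infty$. This constant can be smaller than OneHop's by a factor exponential in the degree. For zero-field ferromagnetic Ising models of bounded degree under a tree-uniqueness condition, the better of the two algorithms is within a constant factor of optimal for every graph, every set of private users and every $\epsilon>0$. Here each user reads only its own bit. For $\epsilon\le1$, a weaker comparison holds without the degree and uniqueness conditions. It shows that protecting one user on a large critical square lattice costs $\epsilon^{-16+o(1)}$ errors.**

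## I. Introduction

A user who turns privacy ON in a social network can still be exposed by friends who leave it OFF, because their data are correlated. Protecting this user may require perturbing other users' data as well. We ask how much perturbation is needed and where it should go.

Naim, Ye and El Rouayheb [1] formalized this problem. Their main theorem states that the OneHop algorithm is $\epsilon$-dependent differentially private (DDP). Let $\alpha_i$ be the max-influence of node $i$ on its neighbors, and let $\alpha$ be its maximum over the ON nodes. For large $\epsilon$, OneHop flips the bit of ON node $i$ with probability about $e^{\alpha_i-\epsilon}$. For $\epsilon\le\alpha$, it makes at least $n/2-\epsilon/4$ expected errors on data with uniform marginals, even if only one user is ON. Whether either cost is necessary was not determined.

### A. Related Work

DDP [2] coincides with Bayesian differential privacy [3] and is an instance of Pufferfish privacy [4]. Hiding a region whose exterior has little influence is the idea behind Markov quilts [5], and related reductions for DDP appear in [2]. Ghosh and Kleinberg [6] interpret a private release as an external field on a spin system. They bound its leakage under positive affiliation or a Dobrushin-type condition.

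The optimality results that we know concern restricted mechanisms on binary Markov chains: independent noise [7] and local redaction [8], [9]. Maßny et al. [8] showed that pointwise influence can outperform max-influence, an idea that our first algorithm also uses. We are not aware of earlier matching bounds over all mechanisms for general graphs and general ON sets.

Our Ising results use the correlation inequality of Ding, Song and Sun [10] and the recursion of Weitz [11].

### B. Contribution

We improve the main theorem of [1] in both ranges of $\epsilon$.

- For every strictly positive Markov random field, we replace $e^{\alpha_i}$ by a constant that is optimal as $\epsilon\to\infty$ (Theorem 1).
- For zero-field ferromagnetic Ising models on any graph and $\epsilon\le1$, we show that hiding a fixed set of nodes matches any private mechanism, up to an explicit loss in error and privacy (Theorem 2).
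- If, in addition, the degree is bounded and a tree-uniqueness condition holds, we achieve the optimal error within a constant factor for every $\epsilon>0$ (Theorem 3).

All the lower bounds come from one observation. DDP must hold for every set of known bits, so the adversary may choose this set *after* seeing the release. An accurate release lets the adversary select true bits that mislead the prior. Privacy then forces the posterior to be misled too, which cannot happen on average.

### C. Notation

Bits take values in $\{\pm1\}$. For a vector $x$, we write $x_K$ for its restriction to $K$ and $x^i$ for $x$ with bit $i$ flipped. The graph $G=(V,E)$ is connected and has $n$ nodes. The neighbors of node $i$ form the set $\mathcal N_i$.

## II. Setting

### A. Correlation via Markov Random Fields

The data $X\in\{\pm1\}^V$ have a strictly positive law $\mu$. We assume that $X_i$ is independent of the remaining bits given $X_{\mathcal N_i}$.

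Theorems 2 and 3 concern *ferromagnetic Ising models*,
$$\mu(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_v g_vx_v\Big),\qquad J_{uv}\ge0 .$$
We write $\langle\cdot\rangle_g$ for expectation under the field $g$, where a field $\pm\infty$ fixes a bit. For the zero-field model, define
$$a_{ij}=\langle X_iX_j\rangle_0,\qquad a_i(S)=\sum_{j\in S}a_{ij},\qquad m_i(S)=\langle X_i\mid X_j=+1\ \forall j\in S\rangle_0 .$$

### B. ON-OFF Privacy

The nonempty set $\Omega\subseteq V$ of ON nodes is public, as are $G$ and $\mu$. A mechanism is any channel $P(y|x)$ with output $Y\in\{\pm1\}^V$.

**Definition 1** ([1], [2])**.** A mechanism is $\epsilon$-DDP if, for all $i\in\Omega$, $K\subseteq V\setminus\{i\}$, $x$ and $y$,
$$\Pr(Y=y\mid X_i=-x_i,\,x_K)\le e^\epsilon\Pr(Y=y\mid X_i=x_i,\,x_K).$$

The parameters of OneHop are
$$\alpha_i=\max_{K\subseteq V\setminus\{i\}}\max_x\ \ln\frac{\mu(x_{\mathcal N_i\setminus K}\mid X_i=-x_i,\,x_K)}{\mu(x_{\mathcal N_i\setminus K}\mid X_i=x_i,\,x_K)},\qquad \alpha=\max_{i\in\Omega}\alpha_i .$$

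### C. Views

Each ON node $i$ has a *view* $W_i\ni i$, the set of bits it may read. Two distinct ON nodes *conflict* if one lies in the view of the other. Let $d$ be the largest number of conflicts of a node, and let $N$ be the largest number of views containing a given node.

The one-hop mechanisms of [1] use $W_i=\{i\}\cup(\mathcal N_i\setminus\Omega)$, so that $d=0$. Views containing other ON nodes require more trust than is assumed in [1]. Our lower bounds place no restriction on what a mechanism reads.

### D. Utility of a Mechanism

The *error* of a mechanism is $\sum_j\Pr(X_j\ne Y_j)$. We denote by $D^*(\epsilon)$ the minimum error over all $\epsilon$-DDP mechanisms.

## III. Results Summary

The odds against the true bit of node $i$, given the true bits in $K\subseteq V\setminus\{i\}$, are
$$O_i(x,K)=\frac{\mu(X_i=-x_i\mid x_K)}{\mu(X_i=x_i\mid x_K)} .$$
Let $b$ be their maximum over $i\in\Omega$, $x$ and $K$. Define
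$$\lambda_i(x)=\max_{K\subseteq V\setminus\{i\}}O_i(x,K),\qquad \lambda_i^W(x)=\max_{K\subseteq W_i\setminus\{i\}}O_i(x,K),$$
$$R_i(x)=\frac{\mu(x^i)}{\mu(x)}\,\lambda_i(x^i),\qquad R_i^W(x)=\max\{R_i(z):z_{W_i}=x_{W_i}\}.$$
The quantity $R_i$ is a pointwise version of $e^{\alpha_i}$, in the sense that $\max_xR_i(x)=e^{\alpha_i}$.

> **Algorithm 1: PointFlip**
>
> **Input:** $\epsilon$, the law $\mu$, the views, and the data $x$.
> 1. Set $\kappa=1/(d+2)$, $p=(d+2)e^{1+\alpha-\epsilon}$ and $q_i(x)=e^{-\epsilon}R_i^W(x)$.
> 2. Each ON node becomes *active* independently with probability $p$. These coins are not released.
> 3. An active node that conflicts with another active node flips its bit with probability $\kappa$. Any other active node $i$ flips its bit with probability $q_i(x)/p$. The flips are conditionally independent.
> 4. All remaining nodes keep their bits.
>
> **Output:** The resulting vector.

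**Theorem 1** (PointFlip Algorithm)**.** *Let $\mu$ be any strictly positive Markov random field, and fix the views.*

*(a) If $\epsilon\ge\alpha+1+\ln(d+2)$, Algorithm 1 is $\epsilon$-DDP and has error at most*
$$e^{-\epsilon}\sum_{i\in\Omega}\mathbb E R_i^W(X)+e^2d(d+2)\,|\Omega|\,e^{2(\alpha-\epsilon)} .$$

*(b) For every $\epsilon>0$,*
$$D^*(\epsilon)\ge\frac{\sum_{i\in\Omega}\mathbb E\lambda_i^W(X)}{(e^\epsilon+b)(1+Nbe^{-\epsilon})} .$$

*(c) For fixed $\mu$ and $\Omega$, as $\epsilon\to\infty$,*
$$D^*(\epsilon)=e^{-\epsilon}\sum_{i\in\Omega}\mathbb E\lambda_i(X)+O(e^{-2\epsilon}).$$
*Algorithm 1 with $W_i=V$ attains this expansion.*

Theorem 1 and the next two properties are proved in Appendix A.

**Property 1.** *The leading constant of OneHop is $\sum_{i\in\Omega}e^{\alpha_i}$. That of PointFlip is never larger, for any views. It is strictly smaller if some $i\in\Omega$ has $\alpha_i>0$ and $\mathcal N_i\subseteq W_i$.*

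Local views suffice when distant bits matter little.

**Property 2.** *Suppose that $\mathcal N_i\subseteq W_i$ and $O_i(x,K)\le e^\omega O_i(x,K\cap W_i)$ for all $i\in\Omega$, $x$ and $K$. For $\epsilon$ as in Theorem 1(a), PointFlip has error at most $e^\omega(1+O(e^{-\epsilon}))D^*(\epsilon)$. The implied constant depends only on $b$, $d$ and $N$.*

**ZeroHop Algorithm.** For small $\epsilon$, some OFF nodes must add noise too. We use randomized response with one parameter per node. For Ising models, the parameters can be chosen by the linear program
$$L(\tau)=\min\Big\{\sum_j(1-t_j):\ t\in[0,1]^V,\ \sum_ja_{ij}t_j\le\tau\ \ \forall i\in\Omega\Big\}. \tag{1}$$

> **Algorithm 2: ZeroHop**
>
> **Input:** The data $x$ and a vector $t\in[0,1]^V$. By default, $t$ solves (1) with $\tau=\tanh(\epsilon/4)$.
>
> **Output:** The vector obtained by flipping each $x_j$ independently with probability $\dfrac{(1-t_j)^2}{2(1+t_j^2)}$.

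Taking $t=\mathbf 1_{V\setminus B}$ *hides* the set $B$: its bits are replaced by fair coins, and all other bits are released exactly.

**Theorem 2** (Ising Models on Any Graph)**.** *Let $\mu$ be a ferromagnetic Ising model.*

*(a) For every field $g\in\mathbb R^V$ and every $\epsilon>0$, Algorithm 2 is $\epsilon$-DDP with its default $t$, and has error at most $L(\tanh(\epsilon/4))/2$. Hiding a set $B$ is $\epsilon$-DDP whenever $m_i(V\setminus B)\le\tanh(\epsilon/4)$ for all $i\in\Omega$.*

*(b) Let $g=0$, $0<\epsilon\le1$ and $0<\eta<1$. If an $\epsilon$-DDP mechanism has error $D$, then there is a set $B\supseteq\Omega$ with $|B|\le4^{1/\eta}D$ such that, for all $i\in\Omega$,*
$$m_i(A)\le(4\epsilon)^{1-\eta}a_i(A)^\eta\qquad\text{for all }A\subseteq V\setminus B, \tag{2}$$
$$m_i(V\setminus B)\le10\,\epsilon\,(D/\epsilon)^\eta . \tag{3}$$

The proof is in Appendix B. Part (a) is a short consequence of [10] and the viewpoint of [6]. Part (b) is the main step: any private mechanism yields a set of comparable size that can simply be hidden. The loss $(D/\epsilon)^\eta$ disappears under the condition
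$$\sum_{w\in\mathcal N_v\setminus\{u\}}\tanh J_{vw}\le\rho<1\qquad\text{for all }v\in V,\ u\in\mathcal N_v . \tag{4}$$
For equal couplings and maximum degree $\Delta$, such a $\rho$ exists exactly when $(\Delta-1)\tanh J<1$. This is the tree-uniqueness condition.

**Theorem 3** (Constant-Factor Optimality)**.** *Let $\mu$ be a zero-field ferromagnetic Ising model with $n\ge3$ that satisfies (4), and let $\Omega$ be arbitrary.*

*(a) For $0<\epsilon\le1$, whatever the degrees,*
$$\tfrac1{16}\,L\big(100\epsilon/(1-\rho)^4\big)\le D^*(\epsilon)\le\tfrac12\,L(\epsilon/5).$$

*(b) Suppose that all degrees are at most $\Delta$, and let $r$ be the least positive integer with $500\rho^r\le(1-\rho)^5$. For $0<\epsilon\le1$,*
$$\frac{L(\epsilon/5)}{16\Delta^{r+1}}\le D^*(\epsilon)\le\frac{L(\epsilon/5)}2 .$$
*For every $\epsilon>0$, either Algorithm 2, or Algorithm 1 with $W_i=\{i\}$, is $\epsilon$-DDP with error at most*
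$$8\Delta^{r+1}\Big(\frac{1+\rho}{1-\rho}\Big)^{2\Delta}D^*(\epsilon).$$

The proof is in Appendix C. In part (b), no node reads another node's bit, and the factor does not depend on $n$, $\Omega$ or $\epsilon$.

**Complexity.** Given the correlations $a_{ij}$, ZeroHop solves one linear program with $n$ variables. Computing $R_i^W$, like computing $\alpha_i$, takes exponential time by brute force.

## IV. Special Graphs

The first two examples are those of [1]. All proofs are in Appendix D.

### A. Star Graphs

Let node 1 be the center, with a uniform bit. Each leaf agrees with it independently with probability $\gamma\in(1/2,1)$.

**Corollary 1.** *For $\Omega=\{1\}$, we have $\lim_{\epsilon\to\infty}e^\epsilon D^*(\epsilon)=(2\gamma)^{n-1}$. PointFlip attains this limit with a one-hop view.*

The constant of OneHop is $(\gamma/(1-\gamma))^{n-1}$. For $\gamma=0.7$, the base drops from $7/3$ to $1.4$.

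### B. Complete Graphs

Let $1/2\le\beta<1$. Each of the two constant vectors has probability $\beta/2$, and every other vector has probability $u=(1-\beta)/(2^n-2)$.

**Corollary 2.** *For $\Omega=\{1\}$,*
$$\lim_{\epsilon\to\infty}e^\epsilon D^*(\epsilon)=1+(\beta-2u)\frac{3^{n-1}-1}{2^{n-1}}\le1+(3/2)^{n-1}.$$

Taking $K=\emptyset$ in the definition of $\alpha_1$ shows that the constant of OneHop is at least $\beta(2^{n-1}-1)/(1-\beta)$. (This exceeds the value given in [1, Corollary 3].) It diverges as $\beta\to1$, whereas the optimal constant stays bounded.

### C. Trees

**Corollary 3.** *Consider the zero-field Ising model on a complete $(\Delta-1)$-ary tree, with $\Delta\ge3$ and $\rho=(\Delta-1)\tanh J\in(0,1)$. If only the root is ON and $0<\epsilon\le1$, then*
$$D^*(\epsilon)=\Theta\big(\min\{n,\epsilon^{-\xi}\}\big),\qquad \xi=\frac{\ln(\Delta-1)}{\ln(1/\rho)} .$$
*The constants depend only on $\Delta$ and $\rho$.*

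ZeroHop attains this order. For $\epsilon\le\alpha$, OneHop makes about $n/2$ errors.

### D. Growing Networks

Let $G$ be an infinite, connected, locally finite graph with ferromagnetic couplings, and let $\Omega$ be finite. Let $D_k^*(\epsilon)$ be the optimal error for the zero-field model on the ball of radius $k$ about a fixed node.

For finite $B\ni i$, let $\langle X_i\rangle_B^+$ be the mean of $X_i$ when all bits outside $B$ equal $+1$. The largest spontaneous magnetization of an ON node is $m^+=\max_{i\in\Omega}\inf_B\langle X_i\rangle_B^+$.

**Corollary 4.** *If $\tanh(\epsilon/4)>m^+$, then $D_k^*(\epsilon)$ is bounded in $k$. If $\epsilon<m^+/10$, it tends to infinity. Hence bounded error is possible for every $\epsilon>0$ if and only if $m^+=0$.*

**Corollary 5.** *Consider the critical Ising model on $\mathbb Z^2$ with $\Omega=\{0\}$. For every $\zeta>0$ there are $c,C>0$ such that, for each $0<\epsilon\le1$ and all sufficiently large $k$,*
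$$c\,\epsilon^{-16+\zeta}\le D_k^*(\epsilon)\le C\epsilon^{-16}.$$

## V. Conclusion

We determined the leading constant of the optimal error as $\epsilon\to\infty$ for every strictly positive Markov random field. For bounded-degree, zero-field ferromagnetic Ising models satisfying (4), we determined the optimal error within a constant factor for all $\epsilon$. Our matching bounds for small $\epsilon$ do not cover nonzero fields or general Markov random fields. We also do not know whether the loss in (3) can be removed on every graph.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

Bayes' rule gives
$$R_i(x)=\max_{K\subseteq V\setminus\{i\}}\frac{\mu(x^i\mid X_i=-x_i,\,x_K)}{\mu(x\mid X_i=x_i,\,x_K)} . \tag{5}$$
By the Markov property, the factors for bits outside $K\cup\mathcal N_i\cup\{i\}$ cancel in this ratio. Hence $\max_xR_i(x)=e^{\alpha_i}$. Also, $R_i\le b^2$, since $R_i$ is a product of two conditional odds.

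**Lemma 1.** *If $P(y|x)\ge e^{-\epsilon}R_i(x)P(y|x^i)$ for all $i\in\Omega$, $x$ and $y$, then $P$ is $\epsilon$-DDP.*

*Proof.* Fix $i$, $K$, $x_i$ and $x_K$. By (5), each $x$ with these values satisfies
$$\mu(x\mid X_i=x_i,x_K)\,P(y|x)\ge e^{-\epsilon}\mu(x^i\mid X_i=-x_i,x_K)\,P(y|x^i).$$
Summing over these $x$ gives Definition 1. ∎

For the lower bounds we use the posterior form of Definition 1. Let $i\in\Omega$, $K\subseteq V\setminus\{i\}$ and $\sigma=\pm1$. Whenever $\Pr(Y=y,X_K=x_K)>0$, Bayes' rule gives
$$\frac{\Pr(X_i=\sigma\mid y,x_K)}{\Pr(X_i=-\sigma\mid y,x_K)}\ge e^{-\epsilon}\,\frac{\mu(X_i=\sigma\mid x_K)}{\mu(X_i=-\sigma\mid x_K)} . \tag{6}$$
Since (6) holds for all $y$ and $K$, we may let $K$ depend on $y$.

### B. Privacy and Error of Algorithm 1

Put $q=e^{\alpha-\epsilon}$. Then $p\le1$, $p\kappa=eq$ and $q_i(x)\le q$. In particular, every active node flips with probability at most $\kappa\le1/2$.

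Fix $i\in\Omega$, $x$ and $y$, and condition on the set $A$ of active nodes other than $i$. By Lemma 1, it suffices to prove
$$P(y\mid x,A)\ge q_i(x)\,P(y\mid x^i,A). \tag{7}$$

Let $\Pi$ be the probability that every node $k\ne i$ outputs $y_k$, given that $i$ is active. In this case, any other active node whose view contains $i$ flips with probability $\kappa$. Thus $\Pi$ is the same for the inputs $x$ and $x^i$.

Let $\Pi'$ be the corresponding probability when $i$ is inactive and the input is $x^i$. The factors of $\Pi$ and $\Pi'$ can differ only at nodes of $A$ that conflict with $i$. Such a node flips with probability $\kappa$ in $\Pi$, and with probability at most $\kappa$ in $\Pi'$. Its factor in $\Pi'$ is therefore at most $1/(1-\kappa)$ times its factor in $\Pi$. So $\Pi'=\Pi$ if there is no such node, and in all cases
$$\Pi'\le(1-\kappa)^{-d}\,\Pi\le e\,\Pi .$$

We distinguish three cases.

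1. *$y_i\ne x_i$, and no node of $A$ conflicts with $i$.* Then $P(y|x,A)=q_i(x)\Pi$, while $P(y|x^i,A)\le(1-p)\Pi'+p\Pi=\Pi$.
2. *$y_i\ne x_i$, and some node of $A$ conflicts with $i$.* Then $P(y|x,A)=p\kappa\Pi=eq\Pi$, while $P(y|x^i,A)\le(1-p)\Pi'+p\Pi\le e\Pi$.
3. *$y_i=x_i$.* Then $P(y|x,A)\ge p(1-\kappa)\Pi\ge p\kappa\Pi\ge P(y|x^i,A)$, and $q_i(x)\le1$.

Each case gives (7).

Finally, the probability that $i$ and a conflicting node are both active is at most $dp^2$. Hence
$$\Pr(Y_i\ne x_i\mid x)\le q_i(x)+dp^2\kappa=q_i(x)+e^2d(d+2)q^2 .$$
Averaging over $x$ and summing over $\Omega$ proves (a).

### C. The Lower Bound

Consider an $\epsilon$-DDP mechanism with error $D$, and let $f(\lambda)=\lambda/(e^\epsilon+\lambda)$. For $i\in\Omega$ and each $y$, choose $K\subseteq W_i\setminus\{i\}$ attaining $\lambda_i^W(y)$. Applying (6) with $x_K=y_K$ gives
$$\Pr(X_i\ne y_i\mid Y=y,\ X_K=y_K)\ge f(\lambda_i^W(y))$$
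whenever the conditioning event has positive probability.

The event $X_{W_i}=Y_{W_i}$ implies both $X_K=Y_K$ and $\lambda_i^W(Y)=\lambda_i^W(X)$. Therefore
$$\begin{aligned}\Pr(X_i\ne Y_i)&\ge\mathbb E\big[\mathbf 1\{X_{W_i}=Y_{W_i}\}\,f(\lambda_i^W(X))\big]\\&\ge\frac{\mathbb E\lambda_i^W(X)}{e^\epsilon+b}-be^{-\epsilon}\sum_{k\in W_i}\Pr(X_k\ne Y_k).\end{aligned}$$
When we sum over $i\in\Omega$, the left side is at most $D$ and the subtracted terms total at most $Nbe^{-\epsilon}D$. This proves (b).

For (c), take $W_i=V$ in (a) and (b), and observe that
$$\mathbb ER_i(X)=\sum_x\mu(x^i)\lambda_i(x^i)=\mathbb E\lambda_i(X).$$

### D. Properties 1 and 2

For large $\epsilon$, OneHop has error $\sum_{i\in\Omega}1/(1+e^{\epsilon-\alpha_i})$, and we have $R_i^W\le e^{\alpha_i}$.

Suppose that $\mathcal N_i\subseteq W_i$, and choose $x$ to maximize $\mu(x)/\mu(x^i)$. This ratio depends only on $x_{W_i}$. The odds given any subset of bits are a weighted average of the odds given all other bits, so they are at most this maximum. Thus $R_i(z)\le1$ whenever $z_{W_i}=x_{W_i}$. It follows that $\mathbb ER_i^W<e^{\alpha_i}$ if $\alpha_i>0$, which proves Property 1.

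Under the hypotheses of Property 2,
$$R_i^W(x)\le e^\omega\,\frac{\mu(x^i)}{\mu(x)}\,\lambda_i^W(x^i),$$
so $\mathbb ER_i^W\le e^\omega\,\mathbb E\lambda_i^W$. Moreover, $\mathbb E\lambda_i^W\ge\mathbb EO_i(X,\emptyset)=1$ and $e^\alpha\le b^2$. Dividing the bound in (a) by the bound in (b) proves Property 2. ∎

## Appendix B: Proof of Theorem 2

### A. Correlation Inequalities

The mean $\langle X_i\rangle_g$ is odd in $g$ and nondecreasing in each $g_v$, and $a_{ij}\ge0$ [12, Chapter 3]. We also use the following result.

**Theorem** (Ding, Song and Sun [10, Theorem 1.1])**.** *For a ferromagnetic Ising model on a finite graph, let $g\in[-\infty,\infty]^V$ and $h\in[0,\infty]^V$ satisfy $\min\{|g_v|,h_v\}<\infty$ for all $v$. Then*
$$\langle X_i\rangle_{g+h}-\langle X_i\rangle_{g-h}\le2\langle X_i\rangle_h . \tag{8}$$

We need three consequences.

First, let $h,h'\ge0$ have disjoint supports. Apply (8) to the pairs $(h',h)$ and $(h,h')$, and add the two inequalities. By oddness,
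$$\langle X_i\rangle_{h+h'}\le\langle X_i\rangle_h+\langle X_i\rangle_{h'} .$$
A field $h_j$ at the single node $j$ gives $X_i$ the mean $a_{ij}\tanh h_j$. Hence $m_i$ is subadditive on disjoint sets, and
$$\langle X_i\rangle_h\le\sum_ja_{ij}\tanh h_j,\qquad m_i(S)\le a_i(S). \tag{9}$$

Second, given $x_K$, let $F=\{j\in K:x_j=-1\}$. Apply (8) with $g=+\infty$ on $K\setminus F$, $h=\infty$ on $F$, and both fields zero elsewhere. This gives
$$\langle X_i\mid x_K\rangle_0\ge m_i(K)-2m_i(F). \tag{10}$$

Third, let $H(g)=\operatorname{artanh}\langle X_i\rangle_g$, and suppose that $g_i$ and $h$ are finite. Adding a constant to $g_i$ adds the same constant to $H$. Choose this constant so that $H(g+h)=-H(g-h)$, and apply (8). We obtain
$$H(g+h)-H(g-h)\le2\operatorname{artanh}\langle X_i\rangle_h . \tag{11}$$

### B. Privacy and Error of Algorithm 2

Let $h_j=\operatorname{artanh}t_j$. For both choices of $t$ in (a), we have $\langle X_i\rangle_h\le\tanh(\epsilon/4)$ for all $i\in\Omega$. For the default choice this follows from (9).

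We may assume that $h$ is finite. Indeed, truncating $h$ preserves this condition, and DDP is preserved under limits. Then $P(y|x)\propto\exp(2\sum_jh_jx_jy_j)$.

Let $g'$ be the field $g$ with the bits in $K$ fixed to $x_K$, and let $hy=(h_jy_j)_j$. Bayes' rule gives
$$\ln\frac{\Pr(y\mid X_i=+1,x_K)}{\Pr(y\mid X_i=-1,x_K)}=2\big[H(g'+2hy)-H(g')\big].$$
By monotonicity, $H(g'+2hy)$ lies between $H(g'-2h)$ and $H(g'+2h)$. Applying (11) at $g'+h$ and at $g'-h$ bounds the absolute value of the log-ratio by $4\operatorname{artanh}\langle X_i\rangle_h\le\epsilon$.

Node $j$ flips with probability at most $(1-t_j)/2$, which gives the error bound.

### C. The Lower Bound

Choose an output $y$ whose conditional error is at most $D$, and let $\nu$ be the law of $X$ given $Y=y$. Put
$$p_j=\nu(X_j\ne y_j),\qquad\delta=4^{-1/\eta},\qquad B=\{j:p_j>\delta\}.$$
Then $\sum_jp_j\le D$ and $|B|\le4^{1/\eta}D$. For $i\in\Omega$, (6) with $K=\emptyset$ gives $p_i\ge1/(1+e)>1/4$. Thus $\Omega\subseteq B$ and $D>1/4$.

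Fix $i\in\Omega$, and write $m=m_i$ and $a=a_i$. Let $S_\pm=\{j\notin B:y_j=\pm1\}$.

*Step 1: selecting bits by the output.* By (6), the prior and posterior log-odds of $X_i$ differ by at most $\epsilon$. Since $\tanh$ is 1-Lipschitz,
$$\big|\mathbb E_\nu[X_i\mid x_K]-\langle X_i\mid x_K\rangle_0\big|\le\epsilon/2$$
for all $K\subseteq V\setminus\{i\}$ and all $x_K$ with $\nu(x_K)>0$. Averaging over $x_K$ under $\nu$, and then using the case $K=\emptyset$, gives
$$\mathbb E_\nu\langle X_i\mid X_K\rangle_0\le\mathbb E_\nu X_i+\epsilon/2\le\epsilon .$$
For $K\subseteq S_+$, let $F_K=\{j\in K:X_j=-1\}$ be the random set of errors in $K$. By (10),
$$m(K)\le\epsilon+2\,\mathbb E_\nu m(F_K). \tag{12}$$

*Step 2: an extremal set.* We claim that
$$m(A)\le(2\epsilon)^{1-\eta}a(A)^\eta\qquad\text{for all }A\subseteq S_+ . \tag{13}$$
If $a(S_+)=0$, this follows from (9). Otherwise, let $K$ maximize $m(K)/a(K)^\eta$ among the subsets of $S_+$ with $a(K)>0$, and call the maximum $c$. Then $m(A)\le c\,a(A)^\eta$ for every $A\subseteq S_+$.

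We have $\mathbb E_\nu a(F_K)=\sum_{j\in K}p_ja_{ij}\le\delta\,a(K)$. By Jensen's inequality,
$$\mathbb E_\nu m(F_K)\le c\,\delta^\eta a(K)^\eta=m(K)/4 .$$
Now (12) gives $m(K)\le2\epsilon$. Since $a(K)\ge m(K)$, we get $c\le m(K)^{1-\eta}\le(2\epsilon)^{1-\eta}$, which proves (13).

*Step 3: combining the two signs.* By symmetry, (12) and (13) also hold for subsets of $S_-$, with $F_K$ again the set of errors. Split $A$ between $S_+$ and $S_-$. Subadditivity and the inequality $u^\eta+v^\eta\le2^{1-\eta}(u+v)^\eta$ then give (2).

Next, apply (12) to $K=S_\pm$, and bound $m(F_K)$ by (13). Jensen's inequality and $a_{ij}\le1$ give
$$m(S_\pm)\le\epsilon+2(2\epsilon)^{1-\eta}\Big(\sum_{j\in S_\pm}p_j\Big)^\eta .$$
Adding the two bounds and using $\epsilon\le4D$, we obtain
$$m(V\setminus B)\le2\epsilon+2(4\epsilon)^{1-\eta}D^\eta\le2(4^\eta+4^{1-\eta})\,\epsilon^{1-\eta}D^\eta\le10\,\epsilon^{1-\eta}D^\eta .$$
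This is (3). ∎

## Appendix C: Proof of Theorem 3

The following lemma shows that, under (4), pairwise correlations determine $m_i$ within a constant factor.

**Lemma 2.** *Assume (4). Let $i\in B\subseteq V$ and $S=V\setminus B$. For $r\ge1$, let $S_r$ be the set of nodes at distance more than $r$ from $B$. Then*
$$a_i(S)\le\frac2{1-\rho},\qquad a_i(S_r)\le\frac{\rho^r}{1-\rho}\,a_i(S),\qquad m_i(S)\ge\frac{(1-\rho)^2}5\,a_i(S).$$

*Proof. The recursion.* We use the recursion of [11]. Let $H(G',g,v)$ be half the log-odds of $X_v$ on an induced subgraph $G'$ with finite field $g$. Let $u_1,\dots,u_k$ be the neighbors of $v$ in $G'$, with couplings $J_1,\dots,J_k$. Put
$$g^{(c)}=g+\sum_{l<c}J_l\mathbf 1_{u_l}-\sum_{l>c}J_l\mathbf 1_{u_l}.$$
Changing $X_v$ from $-1$ to $+1$ changes its contribution to the field at $u_c$ from $-J_c$ to $J_c$. Making these changes one at a time telescopes the ratio of partition functions:
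$$H(G',g,v)=g_v+\sum_c\phi_{J_c}\big(H(G'-v,g^{(c)},u_c)\big),\qquad\phi_J(z)=\tfrac12\ln\frac{\cosh(z+J)}{\cosh(z-J)} .$$
Here $\phi_J'(z)=\sinh2J/(\cosh2J+\cosh2z)$ lies in $[0,\tanh J]$, and $|\phi_J''|\le2\phi_J'$. Consequently, for $u\ge0$,
$$\phi_J(z+u)-\phi_J(z)\ge\phi_J'(z)\int_0^ue^{-2u'}du'\ge\phi_J'(z)(u-u^2). \tag{14}$$

Unroll the recursion from $H(G,t\mathbf 1_S,i)$. This produces a finite tree of calls. Each call $w$ has a node $v_w\in V$ and a value $H_w(t)$.

For a child call $c$, put $\kappa_c=\phi_{J_c}'(H_c(0))$, which does not depend on $S$. The sum of $\kappa_c$ over the children is at most $1+\rho$ at the root. It is at most $\rho$ at every other call, because one neighbor has already been deleted. The derivatives $\ell_w(S)=H_w'(0)$ satisfy
$$\ell_w(S)=\mathbf 1\{v_w\in S\}+\sum_c\kappa_c\,\ell_c(S),\qquad\ell_{\rm root}(S)=a_i(S). \tag{15}$$

*The first two bounds.* By induction from the leaves, $0\le\ell_w(S)\le1/(1-\rho)$ at every non-root call. This gives the first bound.

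The same induction gives $\ell_w(S_r)\le\rho^k/(1-\rho)$ at non-root calls whose node is at distance at least $k$ from $S_r$. Consider a call with $v_w\in S$ whose ancestors all have their nodes in $B$. Then $v_w$ is adjacent to $B$, so it is at distance at least $r$ from $S_r$. Also, $\ell_w(S)\ge1$. Hence
$$\ell_w(S_r)\le\frac{\rho^r}{1-\rho}\,\ell_w(S).$$
At the ancestors, (15) has no indicator term for either set. The inequality therefore propagates to the root, which gives the second bound.

*The third bound.* Write $\ell_w=\ell_w(S)$ and $\delta_w=H_w(1)-H_w(0)\ge0$. Let
$$s=(1-\rho)^2/4,\qquad\psi(\ell)=s\big(\ell+(1-\rho)\ell^2\big).$$
For $0\le\ell\le1/(1-\rho)$, we have $\psi(\ell)\le2s\ell\le1$. It follows that
$$\psi(\ell)-\psi(\ell)^2\ge\psi(\ell)-s(1-\rho)^2\ell^2=s\big(\ell+\rho(1-\rho)\ell^2\big). \tag{16}$$

We show by induction that $\delta_w\ge\psi(\ell_w)$ at every non-root call. If $v_w\in S$, then $\delta_w\ge1\ge\psi(\ell_w)$. Otherwise, the monotonicity of $\phi_J$, together with (14) and (16), gives
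$$\delta_w\ge s\sum_c\kappa_c\ell_c+s(1-\rho)\,\rho\sum_c\kappa_c\ell_c^2 . \tag{17}$$
By Cauchy–Schwarz, $\ell_w^2\le\rho\sum_c\kappa_c\ell_c^2$, which completes the induction.

Inequality (17) also holds at the root, since $i\notin S$. There it gives $\delta_{\rm root}\ge s\,a_i(S)$. As $H_{\rm root}(0)=0$ and $s\,a_i(S)\le1/2$,
$$m_i(S)\ge\langle X_i\rangle_{\mathbf 1_S}\ge\tanh\big(s\,a_i(S)\big)\ge\tfrac45\,s\,a_i(S).\qquad∎$$

*Proof of Theorem 3.* Let $\epsilon\le1$. The upper bounds follow from Theorem 2(a), since $\tanh(\epsilon/4)\ge\epsilon/5$.

Apply Theorem 2(b) with $\eta=1/2$ to an optimal mechanism. We obtain $B\supseteq\Omega$ with $|B|\le16D^*(\epsilon)$ such that $S=V\setminus B$ satisfies $m_i(S)^2\le4\epsilon\,a_i(S)$ for all $i\in\Omega$. The third bound of Lemma 2 then yields
$$a_i(S)\le100\epsilon/(1-\rho)^4 .$$
Taking $t=\mathbf 1_S$ in (1) proves (a).

By the second bound of Lemma 2 and the choice of $r$, we have $a_i(S_r)\le\epsilon/5$. Taking $t=\mathbf 1_{S_r}$ gives
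$$L(\epsilon/5)\le|V\setminus S_r|\le\Delta^{r+1}|B|\le16\Delta^{r+1}D^*(\epsilon).$$
So ZeroHop has error at most $8\Delta^{r+1}D^*(\epsilon)$, which proves (b) for $\epsilon\le1$.

Now let $\epsilon>1$. By (6) with $K=\emptyset$,
$$D^*(\epsilon)\ge|\Omega|/(1+e^\epsilon)\ge|\Omega|e^{-\epsilon}/2 .$$
Since $G$ is connected and $n\ge3$, every edge has an endpoint with another neighbor. Thus (4) gives $\tanh J_{uv}\le\rho$ for every edge. All conditional log-odds of $X_i$ are at most $2\sum_jJ_{ij}$ in absolute value, so $\alpha\le\alpha_0:=4\Delta\operatorname{artanh}\rho$.

- If $\epsilon\ge\alpha_0+2$, Theorem 1(a) applies with $W_i=\{i\}$ and $d=0$. PointFlip has error at most $|\Omega|e^{\alpha_0-\epsilon}\le2e^{\alpha_0}D^*(\epsilon)$.
- If $1<\epsilon<\alpha_0+2$, Lemma 2 with $B=\Omega$ gives $a_i(S_r)\le2\rho^r/(1-\rho)^2\le1/5$. ZeroHop has error at most $L(1/5)/2\le\Delta^{r+1}|\Omega|/2\le\Delta^{r+1}e^{\alpha_0+2}D^*(\epsilon)$.

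Both factors are at most $8\Delta^{r+1}e^{\alpha_0}$, which is the stated constant. ∎

## Appendix D: Proof of Corollaries

### A. Proof of Corollary 1

A known leaf multiplies the odds against $x_1$ by $\gamma/(1-\gamma)$ if it disagrees with $x_1$, and by the reciprocal otherwise. The maximizing $K$ is therefore the set of disagreeing leaves. By independence,
$$\mathbb E\lambda_1(X)=\Big(\gamma+(1-\gamma)\frac\gamma{1-\gamma}\Big)^{n-1}=(2\gamma)^{n-1}.$$
Apply Theorem 1(c). The view $W_1=V$ is one-hop. ∎

### B. Proof of Corollary 2

Let $w=\beta/2-u\ge0$. If $K$ is empty or contains a node agreeing with $x_1$, then $O_1(x,K)\le1$, with equality for $K=\emptyset$. If $K$ consists of $k\ge1$ disagreeing nodes, then $O_1(x,K)=1+w2^{k+1-n}/u$, which is nondecreasing in $k$.

There are $2\binom{n-1}k$ vectors with exactly $k\ge1$ disagreeing nodes, each of probability $u$. Hence
$$\mathbb E\lambda_1(X)=1+2w\sum_{k\ge1}\binom{n-1}k2^{k+1-n}=1+2w\,\frac{3^{n-1}-1}{2^{n-1}} .$$
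Apply Theorem 1(c). ∎

### C. Proof of Corollary 3

A node at depth $k$ has correlation $(\tanh J)^k$ with the root. The correlations at depth $k$ therefore sum to $\rho^k$. Let $\tau=\epsilon/5$.

Choose the least $k$ with $\rho^k/(1-\rho)\le\tau$. Setting $t_j=0$ at depths below $k$ and $t_j=1$ elsewhere gives $L(\tau)=O(\min\{n,\tau^{-\xi}\})$.

Conversely, let $k$ be the largest depth in the tree with $\rho^k\ge2\tau$. Any feasible $t$ has average at most $1/2$ at this depth. Thus $L(\tau)\ge(\Delta-1)^k/2$, which is at least a constant times $\min\{n,\tau^{-\xi}\}$. Apply Theorem 3(b). ∎

### D. Proof of Corollary 4

If $\tanh(\epsilon/4)>m^+$, choose for each $i\in\Omega$ a finite set $B_i\ni i$ with $\langle X_i\rangle_{B_i}^+\le\tanh(\epsilon/4)$. For large $k$, hiding $\bigcup_iB_i$ is $\epsilon$-DDP by monotonicity and Theorem 2(a). Its error does not depend on $k$.

Now let $\epsilon<m^+/10$, and suppose that $D_k^*(\epsilon)\le D$ for infinitely many $k$. Choose $\eta$ with $10\epsilon(D/\epsilon)^\eta<m^+$, and let $i\in\Omega$ attain $m^+$. For these $k$, Theorem 2(b) gives sets $B\ni i$ of bounded size with $m_i(V\setminus B)<m^+$.

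Let $B'$ be the component of $i$ in $B$. For large $k$, all neighbors of $B'$ in $G$ lie in the ball. The Markov property then gives $m_i(V\setminus B)=\langle X_i\rangle_{B'}^+\ge m^+$, a contradiction. ∎

### E. Proof of Corollary 5

Let $\Lambda_s=[-s,s]^2\cap\mathbb Z^2$. We use two known estimates at criticality [13], [14]:

- $\langle X_0\rangle_{\Lambda_s}^+=O(s^{-1/8})$;
- in infinite volume, $\mathbb E[X_uX_v]=\Theta\big((1+|u-v|)^{-1/4}\big)$.

The first estimate and Theorem 2(a) show that it suffices to hide a box of side $O(\epsilon^{-8})$. This proves the upper bound.

For a finite set $B\ni0$, put $s=\lceil\sqrt{|B|}\,\rceil$ and $M=\sum_{j\in\Lambda_s\setminus B}X_j$. This sum has at least $3s^2$ terms. The second estimate gives $\mathbb E[X_0M]\ge c_1s^{7/4}$ and $\mathbb EM^2\le c_2s^{15/4}$. Conditioning on the bits outside $B$, and using monotonicity and Cauchy–Schwarz, we get
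$$\mathbb E[X_0M]\le\langle X_0\rangle_B^+\sqrt{\mathbb EM^2}.$$
Hence $\langle X_0\rangle_B^+\ge c_3|B|^{-1/16}$.

Let $D=D_k^*(\epsilon)$, which is bounded in $k$ by the upper bound. For fixed $\eta$ and large $k$, apply the last inequality to the component of $0$ in the set from Theorem 2(b), as in the previous proof. This yields
$$c_3\,(4^{1/\eta}D)^{-1/16}\le10\,\epsilon^{1-\eta}D^\eta .$$
Therefore $D\ge c_\eta\,\epsilon^{-16(1-\eta)/(1+16\eta)}$. Choosing $\eta$ small enough proves the lower bound. ∎
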